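\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{\bf Optimal Stochastic Nested Compositional Bi-level Optimization\\ under Arbitrary Noise Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of stochastic bi-level problems with a composition of $T$ non-convex functions in the upper level and a strongly convex lower level. The noise only needs to be uniformly integrable, and values and derivatives may have different tails. Suppose that values have $a$ moments, that derivatives have $b$ moments, where $a,b\in(1,2]$, and that derivatives are $\nu$-H\"older. Then an $\epsilon$-stationary point costs
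\[
\Theta\big(\epsilon^{-\max\{1+b'+1/\nu,\ 1+(1+a'/b)/\nu,\ a'/\nu\}}\big),\qquad a'=\tfrac{a}{a-1},\quad b'=\tfrac{b}{b-1},
\]
oracle calls, with no logarithmic or dimension factor. The lower bound holds for all randomized algorithms. Chen, Balasubramanian and Ghadimi proved $O(\epsilon^{-4}\log(1/\epsilon))$ for $a=b=2$ and $\nu=1$. In their smooth setting we obtain $O(\epsilon^{-4})$ even when function values and lower-level gradients have only $4/3$ moments, and we show that $4/3$ cannot be lowered. We also find the optimal trade-off between value calls and derivative calls. The results extend to levels that are only Lipschitz, under a level-wise Goldstein criterion.
\end{abstract}

\section{Introduction}
We consider the nested compositional bi-level problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Phi(x):=f_1\circ\cdots\circ f_T(x,y^*(x)),\qquad\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}g(x,y).
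\end{equation}
Here $X\subseteq\R^p$ is closed and convex, $f_i:\R^{d_i}\to\R^{d_{i-1}}$ with $d_0=1$ and $d_T=p+q$, and $g(x,\cdot)$ is strongly convex. An algorithm sees unbiased samples of the \emph{values} $f_i$, $\nabla_yg$ and of the \emph{derivatives} $\nabla f_i$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$.

The problem was introduced by Chen, Balasubramanian and Ghadimi \cite{CBG}. They assume Lipschitz derivatives and finite variances. Their Theorem~1 states that the method \texttt{BiLiNASA} makes a squared stationarity measure at most $\epsilon^2$ with $O_T(\epsilon^{-4}\log(1/\epsilon))$ samples. (Our $\epsilon^2$ is their $\epsilon$.) We weaken both assumptions and find the exact cost of doing so.

\textbf{Motivation.} The robust feature learning objective in \cite{CBG} contains the semi-deviation of a squared loss. One of its sampled values grows like the fourth power of the response, so finite variance asks for eight moments of the data. The corresponding derivative grows like the third power. Thus heavy tails arise easily, and they need not be equal for values and derivatives. The same model contains ReLU units and a maximum, which are smoothed in the experiments of \cite{CBG}. This suggests treating low regularity as well.

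\textbf{Bias sources.} The chain rule must be evaluated at inner values and at a lower-level solution, and neither is known. One can estimate them afresh from value samples, or carry them along the path of the iterates by integrating derivative samples. The best mixture depends on both tails. Clipping adds a second bias, which accumulates along the path. A third bias appears when derivatives are discontinuous. A mean-zero error in the input of a level then has a first-order effect on its output, and no Taylor expansion controls it.

\textbf{Related Works.} For $T=1$, smooth data and finite variance, the analysis of \cite{GW} was improved to $O(\epsilon^{-4})$ in \cite{AM,SOBA,CXB}. For smooth compositions without a lower level, see \cite{BGN} and the recent $O(\epsilon^{-4})$ bounds of \cite{Jiang}. This rate is optimal already for one level \cite{Arj23}. With $b$ moments the single-level rate is $\epsilon^{-(3b-2)/(b-1)}$ \cite{ZhangHT}. Heavy-tailed bi-level problems with $T=1$ are studied in \cite{LiuLuo}, using gradients only.

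For a single Lipschitz function, finite-time Goldstein stationarity is due to \cite{ZhangNS}. The rate $O(\delta^{-1}\epsilon^{-3})$ is due to \cite{CMO}, with a matching lower bound for $\delta\gtrsim\epsilon$. Later work covers heavy tails \cite{LWZ,Liu}, constraints \cite{BK}, and lower bounds for zero-respecting methods \cite{Kor}. For nonsmooth compositions, \cite{Rus} proves asymptotic convergence, \cite{LLL} gives dimension-dependent zeroth-order rates, and \cite{YLY} uses a chain-rule stationarity notion for structured problems.

We borrow several tools. Online gradient descent on the displacement, with derivatives sampled along a segment, comes from \cite{CMO,ZhangNS}. Integrating derivative samples between occasional refreshes comes from \cite{Arj20}, and is related to the linearized averaging of \cite{BGN}. We also use clipping as in \cite{ZhangHT}, the median device of \cite{NY}, a Neumann series \cite{GW} with the random truncation of \cite{RG}, and the averaging weights of \cite{LSB}. Our lower bound uses the zero-chains of \cite{Car}, the Bernoulli oracle of \cite{Arj23}, and staggered minima in the style of \cite{Nem}.

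Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item Theorem~\ref{thm:upper} bounds the complexity of \eqref{eq:problem} for every pair of tail conditions, with or without continuity of the derivatives. It contains the complexity bound of \cite{CBG}, without the logarithm.
\item Theorem~\ref{thm:lower} shows that the bound is tight up to constants, also when value calls and derivative calls are counted separately. Its main tool is a multi-scale zero-chain whose gradient has a H\"older constant independent of the length of the chain.
\item For smooth problems, the theorems identify $4/3$ as the exact moment threshold for the rate $\epsilon^{-4}$. They also exhibit a regime in which the two tails together cost polynomially more than either term involving one tail alone.
\end{itemize}
Section~\ref{sec:method} gives the assumptions and the algorithms. Section~\ref{sec:main} states and proves the theorems.

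\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Structure & Derivatives & Moments $(a,b)$ & Samples\\ \hline
\cite{CXB} & bi-level, $T=1$ & Lipschitz & $(2,2)$ & $O(\epsilon^{-4})$\\ \hline
\cite{Jiang} & composition & Lipschitz & $(2,2)$ & $O(\epsilon^{-4})$\\ \hline
\cite{ZhangHT} & single level & Lipschitz & $b$ & $\Theta(\epsilon^{-2-b'})$\\ \hline
\cite{CBG} & \eqref{eq:problem} & Lipschitz & $(2,2)$ & $O(\epsilon^{-4}\log(1/\epsilon))$\\ \hline
This paper & \eqref{eq:problem} & Lipschitz & $(4/3,2)$ & $\Theta(\epsilon^{-4})$\\ \hline
This paper & \eqref{eq:problem} & Lipschitz & $(a,b)$ & $\Theta(\epsilon^{-2-b'}+\epsilon^{-2-a'/b}+\epsilon^{-a'})$\\ \hline
This paper & \eqref{eq:problem} & H\"older or bounded & general tails & formula \eqref{eq:N}\\ \hline
\end{tabular}
\caption{Oracle calls needed for stationarity $\epsilon$. Primes denote conjugate exponents.}\label{tab}
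\end{table}

\section{Preliminaries and Methodology}\label{sec:method}
Put $f_{T+1}:=\nabla_yg$. As in \cite{CBG}, $\nabla f_i$ is a transposed Jacobian. Matrix norms are operator norms, and $\LL{Z}=(\E\|Z\|^2)^{1/2}$. The \emph{exact input} of $f_i$ at $x$ is $(x,y^*(x))$ for $i\ge T$, and $f_{i+1}\circ\cdots\circ f_T(x,y^*(x))$ for $i<T$.

\begin{assumption}\label{as:lip}
For $i\le T+1$ there is a Borel field $\nabla f_i$ with $\|\nabla f_i\|\le G$, where $G\ge1$, such that
\[
f_i(v+w)-f_i(v)=\int_0^1\nabla f_i(v+tw)\T w\,dt\qquad\text{for all }v,w.
\]
The two blocks of $\nabla f_{T+1}$ are denoted $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$, and $\ip{v}{\nabla^2_{yy}g\,v}\ge\mu_g\|v\|^2$ everywhere. At the initial point $x_0\in X$, the gap $\Phi(x_0)-\inf_X\Phi$, the norm of $y^*(x_0)$, and the norms of the exact inputs of $f_1,\dots,f_{T-1}$ are at most $D$.
\end{assumption}
The integral identity holds for differentiable Lipschitz maps. It also holds for continuous piecewise smooth maps, such as ReLU networks, with the derivative of any active piece.

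A \emph{gauge} is an increasing bijection $\varphi$ of $[0,\infty)$ with $\varphi(1)=1$ and $\varphi(t)/t$ nonincreasing. A random variable $Z\ge0$ \emph{has gauge $\varphi$ and scale $G$} if $\E[(Z/G)\varphi(Z/G)]\le1$.

\begin{assumption}\label{as:noise}
A value call at $(i,v)$ returns $F$, and a derivative call returns $J$. Conditionally on the past and on the query, $\E F=f_i(v)$ and $\E J=\nabla f_i(v)$, and the errors $\|F-f_i(v)\|$ and $\|J-\nabla f_i(v)\|$ have scale $G$ and gauges $\varphi_F$ and $\varphi_J$, respectively.
\end{assumption}
The gauge $t^{a-1}$ expresses a bounded $a$-th moment. By the de la Vall\'ee Poussin criterion, every uniformly integrable family has some gauge and scale. For $s\in(0,1]$ we set
\[
n_F(s)=\varphi_F^{-1}(1/s)/s,\qquad n_J(s)=\varphi_J^{-1}(1/s)/s.
\]
These are the sample sizes for estimating a mean to accuracy of order $s$. For the gauge $t^{a-1}$ one gets $s^{-a'}$. For either function, $s^2n(s)=M/\varphi(M)$ with $M=\varphi^{-1}(1/s)$. Hence $s^2n(s)$ is at least $1$ and is nonincreasing in $s$.

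The last assumption is used only where stated.
\begin{assumption}\label{as:holder}
For some $\nu\in(0,1]$ and all $i\le T+1$, $\|\nabla f_i(v)-\nabla f_i(v')\|\le G\|v-v'\|^\nu$.
\end{assumption}
The setting of \cite{CBG} satisfies all three assumptions with $\nu=1$ and $\varphi_F(t)=\varphi_J(t)=t$. In the upper bound, $C$ denotes constants depending only on $T,G,\mu_g,D$. They do not depend on the dimensions or on the gauges.

We first turn all levels into one monotone equation. Let $z=(x,u)$ with $u=(u_1,\dots,u_{T-1},y)$. Put $c_i=(2G)^{T-i}$, $v_i=c_iu_i$ for $i<T$, and $v_T=(x,y)$. Define
\[
h(z)=f_1(v_1),\qquad R_i(z)=u_i-f_{i+1}(v_{i+1})/c_i\quad(i<T),\qquad R_T(z)=\nabla_yg(x,y)/\mu_g.
\]
For each $x$, the residual $R=(R_1,\dots,R_T)$ has a unique zero $z^*(x)=(x,u^*(x))$. There the $v_i$ are the exact inputs and $h=\Phi(x)$. Let $A=[A_x,A_u]$ be the Jacobian field of $R$, not transposed. We write the chain rule as
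\[
\mathcal C(J_1,\dots,J_{T+1})=[\,I,\,-H_{xy}H_{yy}^{-1}\,]\,J_T\cdots J_1,\qquad J_{T+1}=\binom{H_{xy}}{H_{yy}}.
\]

\begin{lemma}\label{lem:lift}
Let $w=(\Delta,\Delta')$ and $e=R(z+w)-R(z)$, and let bars denote averages over the segment $[z,z+w]$. Then $\ip{v}{\bar A_uv}\ge\frac12\|v\|^2$ for all $v$, and
\begin{equation}\label{eq:inv}
\|w\|\le C(\|\Delta\|+\|e\|).
\end{equation}
The vectors $\lambda=(\bar A_u\T)^{-1}\overline{\nabla_uh}$ and $d=\overline{\nabla_xh}-\bar A_x\T\lambda$ have norm at most $C$, and
\begin{equation}\label{eq:segment}
h(z+w)-h(z)=\ip{d}{\Delta}+\ip{\lambda}{e},\qquad d=\mathcal C(\overline{\nabla f_1},\dots,\overline{\nabla f_{T+1}}).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\bar A_u$ is block bidiagonal. Its diagonal blocks have symmetric part at least $I$, and the other blocks have norm at most $Gc_{i+1}/c_i=1/2$. This gives the first claim. Since $e=\bar A_x\Delta+\bar A_u\Delta'$ and $h(z+w)-h(z)=\ip{\overline{\nabla h}}{w}$, we get \eqref{eq:inv} and the first identity. For any $\Delta_1$, we have $\ip{d}{\Delta_1}=\ip{\overline{\nabla h}}{(\Delta_1,\Delta_1')}$, where $\Delta_1'$ solves $\bar A_x\Delta_1+\bar A_u\Delta_1'=0$. Back substitution in this system gives the second identity.
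\end{proof}

A sum of $k$ variables of gauge $\varphi$ and scale $G$ has scale $k^2G$. To see this, bound the sum by $k$ times the maximum and use $(t/k)\varphi(t/k)\le t\varphi(t)/k$. So one call per level gives unbiased samples $\hat A,\widehat{\nabla h},\hat R$ such that $\|\hat A\|$ and $\|\widehat{\nabla h}\|$ have gauge $\varphi_J$, and $\|\hat R-R\|$ has gauge $\varphi_F$, with a common constant scale $L_0\ge1$. We take $L_0$ to bound $\|A\|$ and $\|\nabla h\|$ too, and we set
\[
L=3L_0,\qquad\alpha=1/(4L^2),\qquad\vartheta=\alpha/8.
\]
We use the following estimators. Every occurrence draws new samples.
\begin{itemize}
\item $\A_s[z,z']v$ is the average of $\lceil s^2n_J(s)\rceil$ products $\hat Av$. Each is sampled at a uniform point of $[z,z']$ and clipped to norm $L_0\varphi_J^{-1}(1/s)\|v\|$. The estimators $\A_s\T[z,z']v$ of $\bar A\T v$ and $\mathsf D_s[z,z']$ of $\overline{\nabla h}$ are defined in the same way, the latter with $v=1$.
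\item $\mathsf R_s(z)$ forms five averages of $\lceil n_F(s)\rceil$ samples $\hat R(z)$ each. It returns the one whose distance to the second nearest of the other four is least.
\end{itemize}

\begin{lemma}\label{lem:est}
Conditionally on the past,
\[
\|\E\,\A_s[z,z']v-\bar Av\|\le Ls\|v\|,\qquad\LL{\A_s[z,z']v}\le L\|v\|,\qquad\LL{\mathsf R_s(z)-R(z)}\le Cs.
\]
The first two bounds also hold for $\A_s\T$ and $\mathsf D_s$.
\end{lemma}
\begin{proof}
Let $Z$ have gauge $\varphi$ and scale $1$, and let $M=\varphi^{-1}(1/s)$. Pointwise, $Z1_{Z>M}\le Z\varphi(Z)/\varphi(M)$ and $\min(Z,M)^2\le Z\varphi(Z)M/\varphi(M)$. Therefore
\begin{equation}\label{eq:trunc}
\E[Z1_{Z>M}]\le s,\qquad\E\min(Z,M)^2\le s^2n(s).
\end{equation}
Each clipped product thus has bias at most $L_0s\|v\|$, and conditional mean of norm at most $2L_0\|v\|$. The martingale part of the average has $L^2$ norm at most $L_0\|v\|$. This proves the first two bounds.

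For values, split each error at norm $L_0M$ and center both parts. By \eqref{eq:trunc}, each of the five averages has expected error at most $3L_0s$. Let $Y$ be the third smallest of the five errors. Markov's inequality and successive conditioning give $\Pr(Y>t)\le10(3L_0s/t)^3$, so $\LL{Y}\le Cs$. Three averages lie within $Y$ of $R(z)$, hence within $2Y$ of each other. The ball of radius $2Y$ around the selected average therefore contains three averages, one of which is within $Y$ of $R(z)$. The selected error is at most $3Y$.
\end{proof}

Given $\delta$ and $\epsilon$, the parameters of our method are
\[
B=\lceil1/\epsilon\rceil,\quad\rho=\delta/B,\quad K=\lceil1/(\delta\epsilon)\rceil,\quad\gamma_j=\frac4{j+j_0},\quad\omega_j=\frac{j+j_0-1}{\sum_{i=0}^{B-1}(i+j_0-1)}.
\]
The constant $j_0\ge4$ is fixed in Lemma~\ref{lem:moments}. We always take $\epsilon$ below a small constant $\epsilon_0$, so that in particular $L\epsilon\le1/4$ and $B\ge j_0$. Then, for $j<B$,
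\begin{equation}\label{eq:weights}
\omega_j\le2/B\le\gamma_j,\qquad\textstyle\sum_j\omega_j\gamma_j\le8/B.
\end{equation}
An estimator without a subscript has $s=\epsilon$.

\begin{algorithm}[H]
\caption{\texttt{SHE}$(z,z')$: Segment Hypergradient Estimation}\label{alg:she}
\begin{algorithmic}[1]
\STATE Set $v_0=(\mathsf D[z,z'])_u$ and $l=0$.
\STATE While a new coin with heads probability $1-\vartheta$ shows heads, set $v_{l+1}=v_l-\alpha(\A\T[z,z']v_l)_u$ and increase $l$.
\STATE Return $\hat\lambda=\alpha v_l/(\vartheta(1-\vartheta)^l)$ and $\hat d=(\mathsf D[z,z']-\A\T[z,z']\hat\lambda)_x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\texttt{LS}$(z^0)$: Local Search. We write $z^k=(x^k,u^k)$ and $w_j=(\Delta_j,\Delta_j')$.}\label{alg:ls}
\begin{algorithmic}[1]
\STATE Set $r^0=0$ and $\Delta=0$.
\FOR{$k=0,\dots,B-1$}
\STATE Let $\Pi_k$ be the projection onto $\{v:\|v\|\le\rho,\ x^k+v\in X\}$.
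\STATE Set $w_0=(\Pi_k\Delta,0)$, $\bar\lambda_0=0$, and $r_0=r^k+\A[z^k,z^k+w_0]w_0$.
\FOR{$j=0,\dots,B-1$}
\STATE $(\hat\lambda_j,\hat d_j)=\texttt{SHE}(z^k,z^k+w_j)$, \quad $\bar\lambda_{j+1}=(1-\gamma_j)\bar\lambda_j+\gamma_j\hat\lambda_j$.
\STATE $\Delta_{j+1}=\Pi_k(\Delta_j-\rho\omega_j\hat d_j)$, \quad $\Delta'_{j+1}=\Delta'_j-\alpha(r_j+\rho\bar\lambda_j)$.
\STATE $r_{j+1}=(1-\gamma_j)r_j+\gamma_j(r^k+\A[z^k,z^k+w_j]w_j)+\A[z^k+w_j,z^k+w_{j+1}](w_{j+1}-w_j)$.
\ENDFOR
\STATE Draw $j^*$ with law $(\omega_j)$. Set $z^{k+1}=z^k+w_{j^*}$, $r^{k+1}=r_{j^*}$, $\Delta=\Delta_B$, and $\hat d^k=\sum_j\omega_j\hat d_j$.
\ENDFOR
\STATE Return $z^B$, $\bar x=\frac1B\sum_{k<B}x^k$, and $\bar d=\frac1B\sum_{k<B}\hat d^k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Main method, with refresh period $P\in\{1,\dots,K\}$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $u=0$. For each number $s=\delta(1-\vartheta/2)^{-l}\le1$, $l=0,1,\dots$, taken from largest to smallest, replace $u$ by $u-\alpha\mathsf R_s(x_0,u)$. Set $z_0=(x_0,u)$.
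\FOR{$t=0,\dots,K-1$}
\STATE If $P$ divides $t$, reset $\widetilde R_t=\mathsf R_\delta(z_t)$.
\STATE $(z_t',\bar x_t,\bar d_t)=\texttt{LS}(z_t)$, \quad $z_{t+1}=z_t'-(0,\alpha\epsilon\widetilde R_t)$.
\STATE Obtain $\widetilde R_{t+1}$ by adding to $\widetilde R_t$ the average of $P$ copies of $\A_{1/P}[z_t,z_{t+1}](z_{t+1}-z_t)$.
\ENDFOR
\STATE Return $(\bar x,\bar d)=(\bar x_t,\bar d_t)$ for a uniformly random $t<K$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ls} uses no value samples. It moves a distance $O(\delta)$ and changes the residual by only $O(\epsilon\delta)$. Its inner loop steers the estimated residual change $r_j$ toward $-\rho\bar\lambda_j$ rather than toward zero. This makes the term $\ip{\lambda}{e}$ in \eqref{eq:segment} the loss of an online learner, which can be bounded without smoothness. Algorithm~\ref{alg:main} keeps the residual at $O(\delta)$ over long distances, and for this purpose it clips at a different level.

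\section{Main Result}\label{sec:main}
Under Assumption~\ref{as:holder} we use the measure of \cite{CBG}. For a fixed $\beta>0$, it is
\[
V(x,d)=\|x-x^+\|^2+\|d-\nabla\Phi(x)\|^2,\qquad x^+=\Pi_X(x-d/\beta).
\]
Without that assumption, let $\mathcal J_i$ be the closed convex hull of $\nabla f_i$ over the ball of radius $\delta$ around the exact input of $f_i$ at $x$. Put
\[
\partial_\delta\Phi(x)=\operatorname{conv}\{\mathcal C(J_1,\dots,J_{T+1}):J_i\in\mathcal J_i\}.
\]
We call $x\in X$ \emph{$(\delta,\epsilon)$-stationary} if some $d\in\partial_\delta\Phi(x)$ satisfies $\ip{d}{x-x'}\le\epsilon\|x-x'\|+\delta$ for all $x'\in X$. When $X=\R^p$, this says $\|d\|\le\epsilon$. This is Goldstein's relaxation applied to each level. For several nonsmooth levels it can be weaker than Goldstein stationarity of $\Phi$ itself.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:noise} hold. Let $0<\epsilon\le\epsilon_0$, $0<\delta\le1$ and $P\in\{1,\dots,K\}$. The expected numbers of value and derivative calls of Algorithm~\ref{alg:main} satisfy
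\begin{equation}\label{eq:cost}
N_F\le C\frac KP\,n_F(\delta),\qquad N_J\le CK\,n_J(\epsilon)+C\frac KP\,n_J(1/P).
\end{equation}
\begin{itemize}
\item[(a)] With probability at least $2/3$, the output $\bar x$ is $(C\delta,C\epsilon)$-stationary.
\item[(b)] Suppose also that Assumption~\ref{as:holder} holds, and take $\delta=\epsilon^{1/\nu}$. Among three runs, keep the one with the least $\|\bar x-\bar x^+\|$. Then $\E V(\bar x,\bar d)\le C\epsilon^2$, where $C$ may also depend on $\beta$.
\end{itemize}
\end{theorem}

With the best $P$, the total cost is at most a constant times
\begin{equation}\label{eq:N}
\mathcal N(\delta,\epsilon)=K\Big[n_J(\epsilon)+\min_{P\in\{1,\dots,K\}}\frac{n_F(\delta)+n_J(1/P)}{P}\Big].
\end{equation}

\begin{theorem}\label{thm:lower}
For each $\nu\in(0,1]$ there is $c>0$ with the following property. Fix $T\ge1$, two gauges, $0<\epsilon\le c$ and $0<\delta\le1$ with $\epsilon\log^4K\le1$. Consider the instances, of all dimensions, that satisfy Assumptions~\ref{as:lip} and~\ref{as:noise} with $X=\R^p$, $G=2$ and $\mu_g=D=1$, and whose derivatives are $\nu$-H\"older with constant $\epsilon\delta^{-\nu}$.

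Suppose that on each of them a randomized algorithm makes at most $N_F$ value calls and $N_J$ derivative calls in expectation, and returns $x$ with $\|\nabla\Phi(x)\|\le c\epsilon$ with probability at least $2/3$. Then
\begin{equation}\label{eq:lower}
N_J\ge cK\,n_J(\epsilon),\qquad N_F\ge c\,n_F(\delta),\qquad\frac{N_F}{n_F(\delta)}+\frac{N_J}{n_J(1/P)}\ge c\frac KP\quad(1\le P\le K).
\end{equation}
Consequently $N_F+N_J\ge c\,\mathcal N(\delta,\epsilon)/5$.
\end{theorem}

For $\delta=\epsilon^{1/\nu}$ these instances satisfy Assumption~\ref{as:holder}, and $\epsilon\log^4K\le1$ for small $\epsilon$. So part (b) is optimal. For general $\delta$, apply Theorem~\ref{thm:lower} with $\nu=1$. On its instances, every element of $\partial_{c'\delta}\Phi(x)$ is within $O(c'\epsilon)$ of $\nabla\Phi(x)$. So part (a) is optimal whenever $\epsilon\log^4K\le1$, which excludes only exponentially small $\delta$. Optimality is up to constant factors in the cost and in the two accuracies.

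\noindent\textbf{Sample complexity.} Suppose that values have $a$ moments and derivatives have $b$ moments. The best period is $P\asymp\min\{\delta^{-a'/b'},K\}$, and
\[
\mathcal N(\delta,\epsilon)\asymp\delta^{-1}\epsilon^{-1-b'}+\epsilon^{-1}\delta^{-1-a'/b}+\delta^{-a'}.
\]
Setting $\delta=\epsilon^{1/\nu}$ gives the exponent in the abstract. We single out three cases.
\begin{itemize}
\item For $\nu=1$ and $b=2$ the exponent is $\max\{4,a'\}$. It equals $4$ exactly when $a\ge4/3$. If also $a=2$, the choice $P=K$ needs only $O(\epsilon^{-2})$ value calls.
\item For $\nu=1$ and $bb'<a'<2b'$ the middle term dominates. For example, $a=5/4$ and $b=3/2$ give $\epsilon^{-16/3}$, while the other two terms are $\epsilon^{-5}$.
\item For $a=b=2$ the complexity is $\Theta(\epsilon^{-3-1/\nu}+\epsilon^{-1-2/\nu})$. The cost of tracking the inner quantities dominates exactly when $\nu<1/2$.
\end{itemize}

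\subsection{Proof of Theorem~\ref{thm:upper}}
We analyze the three algorithms in order.

\begin{lemma}\label{lem:she}
On any segment, $\|I-\alpha\bar A_u\|\le1-\vartheta$. For $\gamma\in[0,1]$ and vectors $m,v$ determined before the estimator is drawn,
\begin{equation}\label{eq:contract}
\LL{(1-\gamma)m+\A[z,z'](v,-\alpha m)}\le(1-\vartheta)\LL{m}+3L\LL{v}.
\end{equation}
Algorithm~\ref{alg:she} uses at most $C$ estimators in expectation. With $\lambda,d$ as in Lemma~\ref{lem:lift},
\[
\LL{\hat\lambda}+\LL{\hat d}\le C,\qquad\|\E\hat\lambda-\lambda\|+\|\E\hat d-d\|\le C\epsilon.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|I-\alpha\bar A_u\|^2\le1-\alpha+\alpha^2L^2$. Next condition on $m,v$, and call the estimator $Y$. Lemmas~\ref{lem:lift} and~\ref{lem:est}, with $L\epsilon\le1/4$, give
\[
\ip{m}{\E Y}\le-\tfrac\alpha4\|m\|^2+2L\|m\|\|v\|,\qquad\E\|Y\|^2\le\tfrac\alpha4\|m\|^2+L^2\|v\|^2.
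\]
By convexity in $\gamma$, $(1-\gamma)^2-(1-\gamma)\alpha/2+\alpha/4\le1-\alpha/4$. Hence $\E\|(1-\gamma)m+Y\|^2\le((1-\vartheta)\|m\|+3L\|v\|)^2$, which proves \eqref{eq:contract}.

In Algorithm~\ref{alg:she}, regard $(v_l)$ as an infinite sequence stopped at an independent geometric time. The same expansion gives $\LL{v_l}\le L(1-\vartheta)^l$. Thus
\[
\E\hat\lambda=\alpha\sum_l\E v_l,\qquad\E\|\hat\lambda\|^2\le\frac{\alpha^2L^2}{\vartheta}\sum_l(1-\vartheta)^l=64L^2.
\]
Moreover $\|\E v_l-\E v_{l+1}-\alpha\bar A_u\T\E v_l\|\le\alpha L\epsilon\LL{v_l}$. Summing over $l$ gives $\|\E v_0-\bar A_u\T\E\hat\lambda\|\le C\epsilon$, so $\|\E\hat\lambda-\lambda\|\le C\epsilon$. The bounds for $\hat d$ now follow from Lemma~\ref{lem:est}.
\end{proof}

In the next two lemmas we condition on the start of round $k$ of Algorithm~\ref{alg:ls}. Write $z=z^k$, $r=r^k$ and $S=\rho+\|r\|$. Let $\E_j$ condition on the start of inner step $j$, and let $\lambda_j,d_j$ be the exact vectors for $[z,z+w_j]$. Define
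\[
e_j=R(z+w_j)-R(z),\qquad\xi_j=r+e_j-r_j,\qquad m_j=r_j+\rho\bar\lambda_j.
\]
The two products in the update of $r_j$ estimate $e_j$ and $e_{j+1}-e_j$. Omitting the segments from the notation, we get
\begin{equation}\label{eq:xi}
\xi_{j+1}=(1-\gamma_j)\xi_j+\zeta_j,\qquad\zeta_j=\gamma_j(e_j-\A w_j)+\big(e_{j+1}-e_j-\A(w_{j+1}-w_j)\big).
\end{equation}

\begin{lemma}\label{lem:moments}
If $j_0$ is a sufficiently large constant, then
\begin{gather*}
\LL{w_j}\le CS,\qquad\LL{m_j}+\LL{\zeta_j}+B\LL{\E_j\zeta_j}\le C\gamma_jS,\\
\LL{\xi_j}^2\le C\gamma_jS^2,\qquad\|\E\xi_j\|\le CS/B.
\end{gather*}
\end{lemma}
\begin{proof}
Until $j_0$ is fixed, constants do not depend on it. Let $W=S+\max_{j\le B}\LL{w_j}$, which is finite. Lemma~\ref{lem:she} and \eqref{eq:weights} give $\LL{\bar\lambda_j}\le C$ and $\LL{\Delta_{j+1}-\Delta_j}\le C\gamma_j\rho$. The updates imply
\[
m_{j+1}=(1-\gamma_j)m_j+\A(\Delta_{j+1}-\Delta_j,-\alpha m_j)+\gamma_j(r+\A w_j+\rho\hat\lambda_j).
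\]
By \eqref{eq:contract}, $\LL{m_{j+1}}\le(1-\vartheta)\LL{m_j}+C\gamma_jW$. Also $\LL{m_0}\le CS$, and $\gamma_i\le(1+j-i)\gamma_j$ for $i\le j$. Unrolling the recursion gives
\[
\LL{m_j}\le C\Xi_j,\qquad\Xi_j:=(1-\vartheta)^jS+\gamma_jW.
\]
It follows that $\LL{w_{j+1}-w_j}\le C\Xi_j$. Lemma~\ref{lem:est} then gives $\LL{\zeta_j}+B\LL{\E_j\zeta_j}\le C\Xi_j$ and $\LL{\xi_0}+B\|\E\xi_0\|\le CS$. By \eqref{eq:xi}, Young's inequality and $B^{-2}\le\gamma_j$,
\begin{equation}\label{eq:xirec}
\LL{\xi_{j+1}}^2\le(1-\gamma_j)^2(1+B^{-2})\LL{\xi_j}^2+C\Xi_j^2\le(1-\gamma_j)\LL{\xi_j}^2+C\Xi_j^2.
\end{equation}
Hence $\LL{\xi_j}^2\le CS^2+CW^2/j_0$. Since $e_j=\xi_j+m_j-\rho\bar\lambda_j-r$, inequality \eqref{eq:inv} yields $W\le CS+CW/\sqrt{j_0}$.

Fix $j_0$ so that the last coefficient is at most $1/2$. Then $W\le CS$ and $\Xi_j\le C\gamma_jS$. The bound on $\LL{\xi_j}$ follows from \eqref{eq:xirec} by induction, using $\gamma_{j+1}\ge\gamma_j(1-\gamma_j/4)$. The last bound follows from $\|\E\xi_{j+1}\|\le(1-\gamma_j)\|\E\xi_j\|+C\gamma_jS/B$.
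\end{proof}

The next lemma replaces the descent inequality for smooth functions. The tracking error is of relative size $B^{-1/2}$, but it costs only $B^{-1}$.

\begin{lemma}\label{lem:round}
With $\mathcal W^k=h(z^k)+\|r^k\|^2/(2\rho)$, we have
\[
\E\mathcal W^{k+1}-\mathcal W^k\le\sum_j\omega_j\E\ip{\hat d_j}{\Delta_j}+\frac{CS^2}{B\rho}.
\]
\end{lemma}
\begin{proof}
Let $\eta_j=e_j-m_j=\xi_j-\rho\bar\lambda_j-r$, so that $\LL{\eta_j}\le CS$. By \eqref{eq:xi},
\[
\eta_{j+1}=\eta_j-\gamma_j(\eta_j+r+\rho\hat\lambda_j)+\zeta_j.
\]
The increment has $L^2$ norm at most $C\gamma_jS$. Its conditional mean differs from $-\gamma_j(\eta_j+r+\rho\lambda_j)$ by at most $C\gamma_jS/B\le C\gamma_j^2S$ in $L^2$. Expanding the square and dividing by $2\gamma_j$ gives
\[
\E\ip{r+\rho\lambda_j}{\eta_j}+\tfrac34\LL{\eta_j}^2\le\tfrac{j+j_0-2}8\LL{\eta_j}^2-\tfrac{j+j_0}8\LL{\eta_{j+1}}^2+C\gamma_jS^2.
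\]
After multiplication by $\omega_j\propto j+j_0-1$, the first two terms on the right telescope. Therefore
\begin{equation}\label{eq:eta}
\sum_j\omega_j\Big(\E\ip{r+\rho\lambda_j}{\eta_j}+\tfrac34\LL{\eta_j}^2\Big)\le CS^2/B.
\end{equation}
Since $r_j=r+\eta_j+m_j-\xi_j$,
\[
\rho\ip{\lambda_j}{e_j}+\tfrac12(\|r_j\|^2-\|r\|^2)=\ip{r+\rho\lambda_j}{\eta_j+m_j}-\ip{r}{\xi_j}+\tfrac12\|\eta_j+m_j-\xi_j\|^2.
\]
The last term is at most $\frac34\|\eta_j\|^2+\frac32\|m_j-\xi_j\|^2$. The vector $r$ is fixed, so $|\E\ip{r}{\xi_j}|\le CS^2/B$. By Lemma~\ref{lem:moments}, the expectation of the display exceeds the bracket in \eqref{eq:eta} by at most $C\gamma_jS^2$. Now average over $j^*$, divide by $\rho$, and apply \eqref{eq:segment} and \eqref{eq:weights}. Replacing $d_j$ by $\hat d_j$ costs at most $C\rho/B$.
\end{proof}

For a whole call of Algorithm~\ref{alg:ls}, define
\[
\chi=\frac1B\sum_{k<B}\ip{\hat d^k}{x^k-\bar x},\qquad\G=\sup_{x'\in X}\frac{[\ip{\bar d}{\bar x-x'}+\chi]_+}{\|\bar x-x'\|+\delta}.
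\]
Let $\varrho_0$ be the largest distance from $z^0$ to a point of one of the segments $[z^k,z^k+w_j]$.

\begin{lemma}\label{lem:ls}
Conditionally on the start of the call,
\[
\LL{\varrho_0}\le C\delta,\qquad\LL{R(z^B)-R(z^0)}\le C\epsilon\delta,\qquad\E h(z^B)-h(z^0)\le-\delta\,\E\G+C\epsilon\delta.
\]
\end{lemma}
\begin{proof}
From $r_j=m_j-\rho\bar\lambda_j$ and \eqref{eq:weights} we get $\LL{r^{k+1}}^2\le C\rho^2+C\LL{r^k}^2/B$. For small $\epsilon_0$ this gives $\LL{r^k}\le C\rho$. So $\LL{S}\le C\rho$ in every round, and
\[
\LL{\varrho_0}\le\sum_k\LL{z^{k+1}-z^k}+\Big(\sum_{k,j}\LL{w_j}^2\Big)^{1/2}\le CB\rho=C\delta.
\]
Next, $R(z^B)-R(z^0)-r^B$ is the sum over the $B$ rounds of the vectors $\xi_{j^*}$. Each has second moment at most $C\rho^2/B$, and conditional mean at most $C\rho/B$ in $L^2$. The sum therefore has $L^2$ norm at most $C\rho\le C\epsilon\delta$.

For the last claim, fix a sample path and $x'\in X$. Let $v^k=\rho(x'-x^k)/(\|\bar x-x'\|+\delta)$. Since $\|x^k-\bar x\|\le\delta$, the vector $v^k$ lies in the range of $\Pi_k$. Also $\|v^{k+1}-v^k\|\le\rho/B$. Projections are nonexpansive, so
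\[
\omega_j\ip{\hat d_j}{\Delta_j-v^k}\le\frac{\|\Delta_j-v^k\|^2-\|\Delta_{j+1}-v^k\|^2}{2\rho}+\frac\rho2\omega_j^2\|\hat d_j\|^2.
\]
Between rounds, the squared distance to the comparator grows by at most $4\rho^2/B$. Summing gives
\[
\sum_{k,j}\omega_j\ip{\hat d_j}{\Delta_j}\le-\delta\,\frac{\ip{\bar d}{\bar x-x'}+\chi}{\|\bar x-x'\|+\delta}+3\rho+\frac\rho2\sum_{k,j}\omega_j^2\|\hat d_j\|^2.
\]
The comparator $v^k=0$ gives the same bound without the first term. We may therefore replace that term by $-\delta\G$. The last sum has expectation at most $C$. Summing Lemma~\ref{lem:round} over $k$, with $r^0=0$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:track}
In Algorithm~\ref{alg:main}, $\LL{R(z_t)}\le C\delta$ for $t\le K$, and $\LL{\widetilde R_t}\le C\delta$ for $t<K$.
\end{lemma}
\begin{proof}
An initialization step with accuracy $s$ changes $\LL{R}$ to at most $(1-\vartheta)\LL{R}+Cs$. Initially $\|R\|\le C$ and $s\ge1/2$, and $s$ shrinks by the factor $1-\vartheta/2$ at each step. By induction, $\LL{R(z_0)}\le C\delta$.

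Let $Y=\max_{t\le K}\LL{R(z_t)}$ and $E=\max_{t<K}\LL{\widetilde R_t-R(z_t)}$. Both are finite. We have $R(z_{t+1})=R(z_t')-\alpha\epsilon\bar A_u\widetilde R_t$, and $\|I-\alpha\epsilon\bar A_u\|\le1-\vartheta\epsilon$. Lemma~\ref{lem:ls} gives
\[
\LL{R(z_{t+1})}\le(1-\vartheta\epsilon)\LL{R(z_t)}+C\epsilon(\delta+E).
\]
Thus $Y\le C(\delta+E)$, and hence $Z:=\max_t\LL{z_{t+1}-z_t}\le C(\delta+\epsilon E)$.

A reset leaves an error of at most $C\delta$ in $L^2$. Each of the fewer than $P$ later increments adds a bias of $L^2$ norm at most $LZ/P$, and a martingale term of second moment at most $L^2Z^2/P$. So $E\le C\delta+2LZ\le C\delta+C\epsilon E$. For small $\epsilon_0$ we conclude that $E,Y\le C\delta$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:upper}}]
\emph{Cost.} Since $n_F(s)\le(\delta/s)^2n_F(\delta)$ for $s\ge\delta$, the initialization costs $Cn_F(\delta)$. So does each of the $\lceil K/P\rceil$ resets. A call of \texttt{LS} costs $CB^2\epsilon^2n_J(\epsilon)\le Cn_J(\epsilon)$ in expectation. An update of $\widetilde R_t$ costs $Cn_J(1/P)/P$. This proves \eqref{eq:cost}.

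\emph{Common estimates.} By \eqref{eq:inv}, $|h(z)-\Phi(x)|\le C\|R(z)\|$. Lemmas~\ref{lem:ls} and~\ref{lem:track} give $\E h(z_{t+1})-\E h(z_t)\le-\delta\E\G_t+C\epsilon\delta$. Summing over $t$, the selected call satisfies
\begin{equation}\label{eq:G}
\E\G\le\frac{D+C\delta}{K\delta}+C\epsilon\le C\epsilon,\qquad\ip{\bar d}{\bar x-x'}\le\G(\|\bar x-x'\|+\delta)+|\chi|\quad(x'\in X).
\end{equation}
Put $\varrho=c_1(\varrho_0+\|z^0-z^*(\bar x)\|)$. By \eqref{eq:inv} and the same two lemmas, $\LL{\varrho}\le C\delta$. By \eqref{eq:segment}, every $d_j$ of this call lies in $\partial_\varrho\Phi(\bar x)$. So do $d^k=\sum_j\omega_jd_j$ and $d^\star=\frac1B\sum_kd^k$.

The errors $\hat d_j-d_j$ have bounded second moments and conditional means of norm at most $C\epsilon$. The squares of their weights $\omega_j/B$ sum to at most $2/B^2$. Hence $\LL{\bar d-d^\star}\le C\epsilon$. Now write
\[
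\chi=\frac1B\sum_k\ip{d^k}{x^k-\bar x}+\frac1B\sum_k\ip{\hat d^k-d^k}{x^k-x^0}+\ip{\bar d-d^\star}{x^0-\bar x}.
\]
The vector $x^k-x^0$ is known before round $k$ and has norm at most $\delta$. So the same martingale bound shows that the last two terms are at most $C\epsilon\delta$ in $L^2$. Since $\sum_k(x^k-\bar x)=0$,
\begin{equation}\label{eq:chi}
\E|\chi|\le\delta\,\E\diam\partial_\varrho\Phi(\bar x)+C\epsilon\delta.
\end{equation}

\emph{Part (a).} The diameter is at most $C$. By Markov's inequality, with probability at least $2/3$ we have both $\varrho+|\chi|\le C\delta$ and $\G+\|\bar d-d^\star\|\le C\epsilon$. Then \eqref{eq:G} shows that $d^\star$ certifies stationarity.

\emph{Part (b).} By the implicit function theorem, $\nabla\Phi(\bar x)$ is $\mathcal C$ evaluated on the derivatives at the exact inputs. The map $\mathcal C$ is Lipschitz on the matrices allowed by Assumption~\ref{as:lip}. So $\partial_\varrho\Phi(\bar x)$ lies within $C\varrho^\nu$ of $\nabla\Phi(\bar x)$, and $\LL{\varrho^\nu}\le C\delta^\nu=C\epsilon$. This gives $\LL{\bar d-\nabla\Phi(\bar x)}\le C\epsilon$, and \eqref{eq:chi} gives $\E|\chi|\le C\epsilon\delta$.

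The projection satisfies $\beta\|\bar x-\bar x^+\|^2\le\ip{\bar d}{\bar x-\bar x^+}$. With \eqref{eq:G}, this implies
\[
\|\bar x-\bar x^+\|\le\G/\beta+\sqrt{(\G\delta+|\chi|)/\beta}.
\]
The right side has expectation at most $C\epsilon$, because $\delta\le\epsilon$. The minimum over three runs exceeds $t$ with probability at most $(C\epsilon/t)^3$, so its second moment is at most $C\epsilon^2$. The selection at most triples the bound on $\E\|\bar d-\nabla\Phi(\bar x)\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection and the appendix, constants depend only on $\nu$. We build a function whose variables can only be discovered one after another.

Let $\tau=1/(12P)$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $\psi'\le2$. Put $\ramp(t)=\int_0^t\psi(s/\tau)\,ds$. Fix a smooth $\sigma\ge-1$ with $0\le\sigma'\le1$, bounded $\sigma''$, and $\sigma(t)=t$ for $t\ge-1/2$.

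A \emph{position} is a pair $(v_i,y_i)$ of real variables. It is \emph{small} if $|v_i|,|y_i|<\theta$, where $\theta>0$ is chosen later. We use three building blocks, called leaves. Each consists of a function $Q(v,y)$ and a map $\kappa(v)$, which will be the lower-level solution:
\[
\begin{array}{lll}
\text{(I)}&Q=1+\sigma(v_1),&\kappa=0;\\
\text{(II)}&Q=\ramp(v_1+y_1),&\kappa=3\tau;\\
\text{(III)}&Q=1+\smin_1\{\sigma(v_1),\,3+\ramp(v_2+y_2)\},&\kappa=(0,\,3\tau\psi(v_1)).
\end{array}
\]
Here $\smin_w(s)=\min_\omega\{\ip{\omega}{s}+\frac w2\|\omega\|^2\}$, with $\omega$ ranging over probability vectors. We call the last position of a leaf \emph{costly}. In leaves (II) and (III), $Q$ does not depend on the costly position while that position is small. It can then be found only through $\kappa$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chain}
Fix a leaf and $n\ge1$. There is a function $Q$ of $m$ positions, which include between $n$ and $2n$ disjoint copies of the positions of the leaf, and exactly one copy if $n=1$. Each copy occupies consecutive positions. Let $\kappa$ act as in the leaf on each copy and vanish elsewhere, and put $\bar Q(v)=Q(v,\kappa(v))$. For all sufficiently small $\theta$:
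\begin{itemize}
\item[(i)] $0\le Q\le Cn$ and $\|\nabla Q\|\le C\log^4(2n)$. The gradient $\nabla Q$ is Lipschitz, and it is $\nu$-H\"older with constant $CP^\nu$.
\item[(ii)] If all positions after $i$ are small, the partial derivatives of $Q$ in all positions after $i+1$ vanish. The partial gradient of $Q$ in any copy is the gradient of the leaf times a number in $[0,1]$.
\item[(iii)] $\nabla\bar Q\ge0$ coordinatewise. On the set $\{|v_m|<\theta\}$, the function $\ip{v}{\nabla\bar Q(v)}$ is bounded above, and $\|\nabla\bar Q(v)\|\ge1/2$ whenever $v\ge-\tau$.
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lower}}]
It suffices to take $T=1$, since identity levels can be added. For the three inequalities in \eqref{eq:lower} we use, respectively, leaf (I) with $P=1$, leaf (II) with $P=K$, and leaf (III) with $1/\epsilon\le P\le K$. For $P<1/\epsilon$ the third inequality follows from the first. Apply Lemma~\ref{lem:chain} with $n=\lceil K/P\rceil$, and put $\ell=P\delta$. We will choose a small constant $c_0$, then a large $\Lambda$, then a small $\theta$, and finally a large dimension $p=q$.

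\emph{The instance.} Let $U\in\R^{p\times m}$ have as columns $m$ distinct standard basis vectors, chosen uniformly at random. Let $\Gamma(\cdot)=1-\psi(\|\cdot\|/(2\Lambda))$, which is $1$ up to norm $2\Lambda$ and $0$ from norm $4\Lambda$. Write $v_-=\max(-v,0)$. Let $\mathcal H\ge0$ be the Huber function of $\|v_-\|$ with $\mathcal H(0)=0$ and $\nabla\mathcal H(v)=-v_-/\max(\tau,\|v_-\|)$. Take $x_0=0$ and
\begin{align*}
f_1(x,y)&=c_0\epsilon\ell\,\big[\mathcal H(x/\ell)-\Gamma(x,y)\,Q(U\T x/\ell,U\T y/\ell)\big]+\sqrt{\Lambda^2+\|x\|^2},\\
g(x,y)&=\tfrac12\|y-y^*(x)\|^2,\qquad y^*(x)=\ell\,\Gamma(x)\,U\kappa(U\T x/\ell).
\end{align*}
The maps $Q$ and $\kappa$ are bounded and Lipschitz. So the contributions of $\Gamma$ to the derivative bounds and H\"older constants vanish as $\Lambda\to\infty$, uniformly in $p$. The same is true of the H\"older constant of the gradient of the square root.

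By (i) and $\epsilon\log^4K\le1$, the first term of $f_1$ has gradient norm at most $1/8$ for small $c_0$. The H\"older constant of $\nabla f_1$ is at most $Cc_0\epsilon(P/\ell)^\nu\le\epsilon\delta^{-\nu}$. For leaf (III), $\|\nabla y^*\|\le1/P$, and $\nabla y^*$ has H\"older constant at most $C/(P\ell^\nu)\le C\epsilon^{1+\nu}\delta^{-\nu}\le\epsilon\delta^{-\nu}$. For the other leaves $\kappa$ is constant. The initial gap is at most $Cc_0\epsilon\ell n\le1$, and $\|y^*(0)\|\le1$. Thus the instance is admissible.

\emph{Points with a large gradient.} If $\|x\|\ge\Lambda$, then $\|\nabla\Phi(x)\|\ge1/\sqrt2-1/4$. Suppose that $\|x\|<\Lambda$ and that $v=U\T x/\ell$ has $|v_m|<\theta$. Both cutoffs then equal $1$ nearby, and
\[
\nabla\Phi(x)=-c_0\epsilon\,\mathbf g+\frac{x}{\sqrt{\Lambda^2+\|x\|^2}},\qquad\mathbf g=U\nabla\bar Q(v)-\nabla\mathcal H(x/\ell).
\]
The vectors $U\nabla\bar Q$ and $-\nabla\mathcal H$ are nonnegative. Either the second has norm $1$, or $v\ge-\tau$. So $\|\mathbf g\|\ge1/2$ by (iii). Also by (iii), $\ip{x}{\mathbf g}$ is bounded above independently of $\Lambda$ and $p$. Hence $\|\nabla\Phi(x)\|^2\ge c_0^2\epsilon^2/4-O(1/\Lambda)$. If $c<c_0/3$, a successful output must therefore have $\|x\|<\Lambda$ and $|v_m|\ge\theta$.

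\emph{The oracle.} Let $F$ be the queried map, $f_1$ or $\nabla_yg$. Let $F^{(i)}$ be the same map with the columns of $U$ after the $i$-th set to zero. At a query $(x,y)$, let $i$ be the last position of $(U\T x/\ell,U\T y/\ell)$ that is not small, or $0$ if there is none. For $\nabla_yg$, ignore $y$ in this definition. By (ii) and the form of $\kappa$, we have $F=F^{(i+1)}$ near the query, where $F^{(m+1)}=F$.

If position $i+1$ is not costly, the oracle returns the requested value or derivative of $F^{(i+1)}$. Otherwise it returns that of
\[
F^{(i)}+\frac\iota\pi\big(F^{(i+1)}-F^{(i)}\big),\qquad\iota\sim\mathrm{Bernoulli}(\pi).
\]
Here $\pi=\pi_F=1/n_F(s_F)$ for a value call and $\pi=\pi_J=1/n_J(s_J)$ for a derivative call. The numbers $s_F,s_J\in(0,1]$ bound the value and the derivative of $F^{(i+1)}-F^{(i)}$ at such queries. By (ii) we can choose them as follows.
\begin{itemize}
\item Leaf (I): only $f_1$ differs. We take $s_J=\epsilon$, and $s_F\to0$ as $\theta\to0$.
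\item Leaf (II): only $\nabla_yg$ differs. We take $s_F=\delta$, and $s_J\to0$ as $\Lambda\to\infty$.
\item Leaf (III): only $\nabla_yg$ differs, in one component. We take $s_F=\delta$ and $s_J=1/P$.
\end{itemize}
The oracle is unbiased. Its error $Z$ is at most $s/\pi=\varphi^{-1}(1/s)$ when $\iota=1$, and at most $1$ otherwise. So $\E[Z\varphi(Z)]\le2$, which gives scale $2$.

\emph{Progress of the algorithm.} Stop the algorithm before it exceeds $10N_F$ value calls or $10N_J$ derivative calls. This changes the output with probability at most $1/5$. Draw a coin $\iota$ at every call. Define a counter $k$, initially $0$, which after a call increases by one if $k<m$ and either position $k+1$ is not costly or $\iota=1$.

Consider the idealized run in which the index $i$ is computed from the first $k$ positions only. Each answer in this run depends only on the columns up to the updated counter. Given the history, the remaining columns are therefore uniform among the unused basis vectors. A vector of norm at most $4\Lambda$ has at most $(4\Lambda/(\theta\ell))^2$ entries of magnitude at least $\theta\ell$. At larger norms, of $(x,y)$ for $f_1$ or of $x$ for $\nabla_yg$, the answer does not depend on $U$. A union bound now shows that, with probability $1-o(1)$ as $p\to\infty$, the real and idealized runs coincide and the output is unsuccessful unless $k=m$.

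The event $k=m$ requires at least $n$ coins equal to $1$. The expected number of such coins is at most $10(\pi_FN_F+\pi_JN_J)$. Averaging over $U$ and using Markov's inequality,
\[
\frac23\le\frac15+\frac{10(\pi_FN_F+\pi_JN_J)}n+o(1).
\]
Hence $\pi_FN_F+\pi_JN_J\ge n/25$. The three choices of leaf give \eqref{eq:lower}.

Finally, let $P\le K$ be the largest integer with $n_J(1/P)\le n_F(\delta)$. Then $\mathcal N\le Kn_J(\epsilon)+2Kn_F(\delta)/P$. Use the second inequality in \eqref{eq:lower} if $P=K$, and otherwise the third at $P+1$. In both cases $N_F+N_J\ge cKn_F(\delta)/(2P)$. Together with the first inequality, this gives $c\,\mathcal N\le5(N_F+N_J)$.
\end{proof}

\noindent{\bf Remark:} For $T\ge2$ the same proof applies with inner level $(x,y)\mapsto(x,\ell\Gamma(x)U\kappa(U\T x/\ell))$ and lower level $g=\frac12\|y\|^2$. For $\nu=1$ and $\delta=\epsilon$, this instance satisfies the smoothness assumptions of \cite{CBG} exactly as they are stated there.

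\section{Conclusion}
We have determined how the complexity of nested compositional bi-level optimization depends on the accuracy, the regularity of the derivatives, and the two noise tails. Formula \eqref{eq:N} splits it into the cost of descending and the cost of keeping the inner quantities accurate.

Some questions remain. As in \cite{CBG}, our constants grow with $T$ and $1/\mu_g$, and we have not optimized them. Unlike \texttt{BiLiNASA}, our method uses mini-batches and projects onto the intersection of $X$ with a ball. It also needs to know the gauges. We do not know whether a batch-free method can attain \eqref{eq:N} without this knowledge.

\appendix
\section{A long chain with a H\"older gradient}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The function $\smin_w(s)$ lies between $\min s$ and $\min s+w/2$. Its gradient is the projection of $-s/w$ onto the simplex, and we call the entries of this gradient \emph{weights}. An argument exceeding the minimum by at least $w$ has weight zero. With at most $N$ arguments, the weights are $(N/w)$-Lipschitz from $\ell_\infty$ to $\ell_1$. The function $\smax_w(s)=w/2-\smin_w(-s)$ lies between $\max s$ and $\max s+w/2$, and has the corresponding properties. For both functions, the weighted average of the arguments is at most the value.

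\emph{Induction hypothesis.} We build functions $Q$, with heights $H$ and slopes $\gamma$, that satisfy (ii) and the following.
\begin{itemize}
\item[(A)] $Q\ge0$. If the last position is small, then $Q\le H$. If the last $v$-coordinate has magnitude below $\theta$, then $\bar Q\le H$.
\item[(B)] $\nabla\bar Q\ge0$, the function $\ip{v}{\nabla\bar Q}-\bar Q$ is bounded above, and $\|\nabla\bar Q\|\ge\gamma$ on $\{v\ge-\tau\}$.
\end{itemize}
Each leaf satisfies these with $H_0=9$ and $\gamma_0^2=1/2$. For the slope of leaf (III), note that a positive second weight forces $v_1>2$. Then $v_2+\kappa_2\ge2\tau$, where the ramp has slope $1$. The gradient of each leaf is bounded by $2$ and is $CP$-Lipschitz, so it is $\nu$-H\"older with constant $CP^\nu$.

\emph{Induction step.} At step $k=0,1,\dots$ put $N=(k+3)^2$, $H=H_k$ and $w=H/N$. Add a position with $v$-coordinate $t$ after those of $Q$, and form the block
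\[
Y=\smax_w\big\{0,\ 2N^2t,\ 2w+\smin_w\{H+2w+Nt,\ Q\}\big\}\ge0.
\]
Take $N'\le N$ blocks $Y_1,\dots,Y_{N'}$ on disjoint positions, listed in this order. Set
\[
Q^+=\smin_w\{Y_j+(j-1)(H+9w):j\le N'\},\qquad H_{k+1}=N'(H+9w).
\]
We use $N'=N$ except at the last step, where $N'$ is chosen to give between $n$ and $2n$ leaves. If $n=1$, no step is taken. There are $O(\log(2n))$ steps, and each starts with $H_k\ge9^{k+1}\ge N$. Since $\sum_k(k+3)^{-2}\le1/2$, the final height lies between $n$ and $Cn$.

\emph{Order of discovery.} If $t$ is small, the first two arguments of $\smax_w$ have weight zero, and $Y\le H+6w$. All later blocks then have weight zero in $Q^+$. Applied to the last block, the bound on $Y$ gives (A). If the last position of $Q$ is also small, then $Q\le H$. So $H+2w+Nt$ has weight zero, and $\partial_tY=0$. With the induction hypothesis, this proves the first part of (ii). The second part follows from the chain rule.

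\emph{Slope.} The gradient of $\bar Q^+$ is a convex combination of the gradients of the functions $0$, $2N^2t$, $Nt$ and $\bar Q$ of the various blocks. This gives $\nabla\bar Q^+\ge0$. The upper bound on $\ip{v}{\nabla\bar Q^+}-\bar Q^+$ follows because weighted averages of arguments are at most the values.

Now let $v\ge-\tau$. Then $H+Nt\ge0$, so the constant $0$ has weight zero. If $Q$ has positive weight inside a block, then
\[
2N^2t<H+\tfrac{11}2w+Nt.
\]
Since $H=Nw$ and $N\ge9$, this forces $Nt<w$, and hence $0\le Y\le H+7w$. The offsets are $H+9w$ apart, so at most one such block has positive weight in $Q^+$. Let $\omega$ be the total weight of its copy of $\bar Q$, with $\omega=0$ if there is no such block. The remaining weight falls on at most $N$ coordinates $t$, with slopes at least $N$. Therefore
\[
\|\nabla\bar Q^+\|^2\ge\omega^2\gamma_k^2+N(1-\omega)^2\ge(\gamma_k^{-2}+1/N)^{-1}=:\gamma_{k+1}^2.
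\]
This proves (B), with $\gamma_k^{-2}\le5/2$ for all $k$.

\emph{Regularity.} All functions appearing in step $k$ are $2N^2$-Lipschitz. The coefficients of the convex combination that gives $\nabla Q^+$ are products of at most three weights. Between two points at distance $r$, the coefficient vector therefore changes by at most $\min\{2,6N^4r/H\}$ in $\ell_1$. The coefficients sum to one, so the H\"older constant of $\nabla Q^+$ exceeds that of $\nabla Q$ by at most $CN^2(N^4/H)^\nu$. These increments are summable, because $N=(k+3)^2$ and $H\ge9^{k+1}$. The final function thus has a gradient of norm at most $C\log^4(2n)$ and H\"older constant at most $CP^\nu$.

Finally, with the final height $H$, replace $Q$ by $\smin_H\{Q,3H\}$. The result is bounded by $4H$, and its gradient is unchanged wherever $Q\le H$. The H\"older constant grows by at most $C\log^8(2n)/H^\nu\le C$. This gives (i), preserves (ii), and turns (A) and (B) into (iii).
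\end{proof}

\end{document}
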